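\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Sd}{\mathcal{S}^{d-1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\vx{{\bm x}}\def\tx{\tilde{\bm x}}\def\vu{{\bm u}}\def\vv{{\bm v}}
\def\vw{{\bm w}}\def\vh{{\bm h}}\def\vc{{\bm c}}\def\ve{{\bm e}}
\def\vg{{\bm g}}\def\vz{{\bm z}}\def\vbeta{{\bm\beta}}\def\vlam{{\bm\lambda}}
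\def\vxi{{\bm\xi}}\def\mW{{\bm W}}\def\mV{{\bm V}}\def\mM{{\bm M}}
\def\mD{{\bm D}}\def\mS{{\bm S}}\def\mI{{\bm I}}

\begin{document}

\title{Exact Data Reconstruction after Arbitrary Gradient Training,\\ with Sharp Width Guarantees on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing guarantees for reconstructing training data from network weights need an explicit description of training, such as a kernel approximation or exact stationarity. We show that ReLU networks with Gaussian initial weights and biases need no such description. Suppose that the inputs have constant separation and that the first layer is polynomially wide in their number and in the width of the next layer. Then, with high probability over the initialization, \emph{every} run of stochastic gradient descent leaves an exact copy of every input that received a nonzero gradient in a row of the first-layer weight change. The upper layers, loss, labels, step sizes and duration may all be chosen adversarially, and the copies are read off in linear time. A second guarantee covers deep networks of constant width, including the feature-learning regime. For data on an unknown $k$-dimensional manifold, we determine the optimal width. An input at distance $\Delta$ from the others is recovered at width $O(\Delta^{-(k+2)})$, whatever the ambient dimension and the size of the dataset, and below this order no algorithm has such a guarantee. Thus $n$ well-spread inputs are all recovered at width $\tilde O(n^{1+2/k})$. When the dataset is much larger than the width $p$, order $p^{k/(k+2)}$ inputs are still stored exactly, provided that their first gradients are not too small.
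\end{abstract}

\section{Introduction}

Publishing the weights of a neural network may disclose the records on which it was trained. Data reconstruction attacks make this risk concrete by computing training inputs from the weights. Anyone who releases a model would therefore like to know how wide it can be before such an attack succeeds, and whether a different way of training it would help.

Most attacks invert an equation that the trained weights are supposed to satisfy. Haim et al.\ \cite{haim} use the optimality conditions of a maximum-margin problem. Loo et al.\ \cite{loo} prove recovery in the infinite-width neural tangent kernel (NTK) limit. Iurada et al.\ \cite{iurada} study random feature models with many more than $nd$ parameters, for $n$ inputs in dimension $d$. Tansley, Makhlouf, Massart and Cartis \cite{tmmc} give a finite-width guarantee for random features: a global minimizer of a nonconvex objective locates each input to within the separation distance $\Delta$, at a width whose dependence on $\Delta$ is not explicit. They also show that $d$ can be replaced by the dimension of a linear subspace containing the data, and they estimate this subspace from the change in the first-layer weights.

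For models that are nonlinear in their parameters, guarantees are known for a single gradient \cite{wll}, for exact optimality conditions with polynomial activations \cite{shen}, and for exact stationary points of analytic networks whose weight decay is anchored at a random or pretrained reference \cite{tc}. The last work also shows that the equation being inverted fails in the feature-learning parametrization ($\mu$P) of \cite{yanghu} when there is no weight decay. In its feature-learning experiments, the attack recovers nothing without weight decay or with the standard form of it. This leaves open whether ordinary training protects the data once it leaves the kernel regime. Our first aim is a guarantee that does not depend on what happens during training.

Our second aim concerns the geometry of the data. The subspace in \cite{tmmc} is introduced as the simplest model of a low-dimensional manifold. However, even a curve can span all of $\R^d$, and the span then gives no reduction. We ask whether the dimension of an unknown curved manifold controls the required width, and at what rate.

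We use the individual rows of the first-layer change instead of their span. It is well known that a neuron that fires on only one input reveals it through the ratio of its weight and bias gradients \cite{phong,pan,boenisch}; see \cite{diana} for the limits of this method on a single batch. Feng and Tram\`er \cite{ft} make such a record survive training. They plant \emph{data traps}, which are neurons that fire once and are switched off by the resulting update. A trap fails if its gradient is too small or has the wrong sign, so they also tamper with the weights above it. The trap mechanism is theirs. We prove that an untampered Gaussian initialization contains groups of traps that no training run can make fail together, and we find the width at which they appear.

We make four contributions.
\begin{itemize}
\item We prove exact, linear-time recovery simultaneously for all runs of stochastic gradient descent (SGD), including feature learning, standard weight decay and gradient-based unlearning (Theorem~\ref{thm:all}). For any $\Delta$-separated dataset and a second layer of bounded width, first-layer width $\tilde O(n^{8/\Delta^2-2})$ suffices. This is $\tilde O(n^2)$ for orthogonal inputs.
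\item We extend recovery to networks whose upper layers are as wide as the first, assuming only that the first gradient of an input is not too small (Theorem~\ref{thm:first}). This gives polynomial widths for fully connected networks of every depth, in both the NTK and $\mu$P scalings (Corollary~\ref{cor:deep}).
\item On a $k$-dimensional manifold, we show that width of order $\Delta^{-(k+2)}$ suffices to recover an input at distance $\Delta$ from the rest, and that no algorithm can guarantee this at a smaller order (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The threshold involves neither $n$ nor $d$.
\item We show that large datasets do not prevent leakage. A layer of width $p$ permanently stores order $p^{k/(k+2)}$ of the first samples seen by SGD, and this order is exact for our algorithm (Theorem~\ref{thm:count}).
\end{itemize}

Section~\ref{sec:setup} describes the model and the algorithm. Section~\ref{sec:general} gives the guarantees for general data, and Section~\ref{sec:manifold} treats manifolds. Complete proofs are in Appendix~\ref{app}.

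\section{Data reconstruction without assumptions on training}\label{sec:setup}

Write $\tx=(\vx,1)$. The first layer has $p$ neurons. Neuron $j$ has incoming parameters $\vu_j=(\vw_j,b_j)\in\R^{d+1}$, outgoing weights $\vv_j\in\R^m$ and preactivation $z_j(\vx)=\ip{\vu_j}{\tx}$. It \emph{fires} on $\vx$ if $z_j(\vx)>0$. The network is
\begin{equation}\label{eq:net}
f(\vx)=F(\vh(\vx)),\qquad \vh(\vx)=\sum_{j=1}^p z_j(\vx)_+\,\vv_j ,
\end{equation}
where $F$ is arbitrary and may have its own trainable parameters. All scaling factors are absorbed into $F$. A two-layer network with scalar output has $m=1$.

\begin{assumption}\label{as:init}
All inputs lie on the unit sphere $\Sd$. The initial parameters $\vu_{j,0}$ and $\vv_{j,0}$ have independent $\mathcal N(0,1)$ entries.
\end{assumption}

This assumption holds throughout. It is the first-layer initialization analyzed in \cite{tmmc}, with the factor $1/\sqrt d$ moved from the weights to the inputs.

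Consider an SGD step on a batch $B_t$, with loss $\mathcal L_t$, step size $\eta_t$ for the $\vu_j$ and step size $2\omega^2\eta_t$ for the $\vv_j$, where $\omega>0$ is fixed. With $\vbeta_{t,\vx}=2\eta_t\,\partial\mathcal L_t/\partial\vh(\vx)$, it reads
\begin{equation}\label{eq:run}\tag{SGD}
\begin{aligned}
\vu_{j,t+1}&=\vu_{j,t}-\frac12\sum_{\vx\in B_t}\ind\{z_{j,t}(\vx)>0\}\,\ip{\vv_{j,t}}{\vbeta_{t,\vx}}\,\tx,\\
\vv_{j,t+1}&=\vv_{j,t}-\omega^2\sum_{\vx\in B_t}z_{j,t}(\vx)_+\,\vbeta_{t,\vx}.
\end{aligned}
\end{equation}

\begin{definition}
A \emph{run} on a set $\cD\subseteq\Sd$ is any sequence of updates (\ref{eq:run}), $0\le t<T$, with finite batches $B_t\subseteq\cD$ and arbitrary \emph{signals} $\vbeta_{t,\vx}\in\R^m$. An input $\vx$ is \emph{active} in the run if $\vbeta_{t,\vx}\ne0$ for some $t$.
\end{definition}

The upper layers, labels, loss and step sizes enter only through the signals. Training followed by fine-tuning, or by gradient ascent on a sample to be forgotten, is again a run.

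Weight decay is also covered. Suppose that the leading terms $\vu_{j,t}$ and $\vv_{j,t}$ in (\ref{eq:run}) are multiplied by a known factor $\rho_t>0$. By homogeneity, the parameters divided by $\rho_0\cdots\rho_{t-1}$ follow a run with signals $\vbeta_{t,\vx}/\rho_t$. It is then enough to rescale the final weights.

As in \cite{loo,tmmc}, the attacker knows the initial and final parameters. Algorithm~\ref{alg} uses only those of the first layer and takes $O(pd)$ arithmetic operations.

\begin{algorithm}
\caption{Data reconstruction from the rows of the first-layer change}\label{alg}
\begin{algorithmic}[1]
\State For each $j\in[p]$, compute $(\Delta\vw_j,\Delta b_j):=\vu_{j,T}-\vu_{j,0}$.
\State Keep the rows $j$ for which $\|\Delta\vw_j\|=|\Delta b_j|\neq0$.
\State Return $\Delta\vw_j/\Delta b_j$ for each row kept.
\end{algorithmic}
\end{algorithm}

The algorithm returns $\vx$ exactly when some row is a nonzero multiple of $\tx$. If that row is known up to an error $\zeta\le|\Delta b_j|/2$, its ratio is within $4\zeta/|\Delta b_j|$ of $\vx$. Our theorems therefore include lower bounds on $|\Delta b_j|$. They show that the output contains the training inputs. For generic step sizes it contains nothing else.

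\begin{proposition}\label{prop:sound}
Fix the initialization and the batches. Let $\vbeta_{t,\vx}=\eta_{t,\vx}\vbeta'_{t,\vx}$, where $\vbeta'_{t,\vx}$ is a measurable function of the step sizes used before step $t$. For Lebesgue-almost every array $(\eta_{t,\vx})$, row $j$ is kept if and only if exactly one input has ever contributed a nonzero term to the update of $\vu_j$. In particular, only training inputs are returned.
\end{proposition}

For batch size one, this is a statement about almost every learning-rate schedule. Below, $C$ and $c$ denote positive absolute constants unless stated otherwise, $\delta\in(0,1)$ is a failure probability, and $\tilde O$ hides logarithmic factors.

\section{Non-asymptotic guarantees for recovery in ReLU networks}\label{sec:general}

Subtracting $\frac a2\tx$ from $\vu_j$ lowers $z_j(\vx')$ by $a\,\kappa(\vx,\vx')$, where
\begin{equation}\label{eq:kappa}
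\kappa(\vx,\vx'):=\tfrac12(1+\ip{\vx}{\vx'})=1-\tfrac14\|\vx-\vx'\|^2\in[0,1].
\end{equation}
So if a neuron fires only on $\vx$ and an update switches it off, it never moves again. The next definition measures how common such neurons are. It is the only way in which the data enter our guarantees.

\begin{definition}\label{def:exposed}
Let $\cP\cup\{\vx\}\subseteq\cD\subseteq\Sd$ and $0<\varepsilon\le\tau$. A neuron is an \emph{$\varepsilon$-trap} if its initial preactivation $z$ satisfies
\[
\varepsilon/2<z(\vx)\le\varepsilon,\qquad z\le-\tau\ \text{ on }\cP,\qquad z\le2\tau\kappa(\vx,\cdot)\ \text{ on }\cD .
\]
The input $\vx$ is \emph{$(q,\tau)$-exposed} relative to $(\cP,\cD)$ if, for every $\varepsilon\in(0,\tau]$, a neuron is an $\varepsilon$-trap with probability at least $q\varepsilon/\tau$.
\end{definition}

We omit $\cD$ when it equals $\cP\cup\{\vx\}$, in which case the third condition follows from the first two. A larger $\cD$ is needed only for Theorem~\ref{thm:count}.

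\subsection{Reconstruction guarantees for all runs}

A single trap can be pushed upwards until it fires on other inputs, or it can be moved back to its starting point. The following deterministic lemma shows that this cannot happen to a whole group of traps whose outgoing weights surround the origin.

\begin{lemma}\label{lem:group}
Let $J$ be a set of $\varepsilon$-traps for $\vx$ relative to $\cP$ such that
\begin{equation}\label{eq:surround}
\max_{j\in J}\|\vv_{j,0}\|\le R\qquad\text{and}\qquad\min_{j\in J}\ip{\vc}{\vv_{j,0}}\le-\|\vc\|\quad\text{for all }\vc\in\R^m.
\end{equation}
Assume that $2\varepsilon\omega\le1$ and $2\varepsilon(1+R)\le\tau$. After any run on $\cP\cup\{\vx\}$, there is $j\in J$ such that $\vu_{j,T}-\vu_{j,0}$ is a multiple of $\tx$ and
\[
|\Delta b_j|\ge\frac\varepsilon8\min\{1,\omega^2s^2\},\qquad s:=\max_t\|\vbeta_{t,\vx}\|.
\]
\end{lemma}

\begin{proof}[Proof sketch]
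While the traps all fire on $\vx$ alone, the vectors $(z_{j,t}(\vx),\vv_{j,t})$ evolve under the same linear maps. Hence $z_{j,t}(\vx)$ is a linear functional of the initial state, and this functional is the same for every $j\in J$. An indefinite quadratic form evaluated at the functional decreases with every nonzero signal. This is a dual, discrete-time version of the balancedness law for gradient flow \cite{dhl}. Together with (\ref{eq:surround}), it prevents any trap from reaching another input before some trap is switched off. It also prevents the group from returning to its initial state.
\end{proof}

\begin{theorem}\label{thm:all}
Let $\vx$ be $(q,\tau)$-exposed relative to $\cP$. Put $\ell=\ln(e/\delta)$ and $H=\sqrt{m+\ell}+\omega\tau$. If
\[
p\ge C(m+\ell)H/q,
\]
then the following holds with probability at least $1-\delta$ over the initialization. For every run on $\cP\cup\{\vx\}$ in which $\vx$ is active, Algorithm~\ref{alg} returns $\vx$. It does so from a row with $|\Delta b_j|\ge c\,(\tau/H)\min\{1,\omega^2\max_t\|\vbeta_{t,\vx}\|^2\}$.
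\end{theorem}

The run may be chosen after seeing the initialization, with the aim of hiding $\vx$. Neither the width nor the size of the record depends on the length of the run. To apply the theorem, we show that separation alone implies exposure.

\begin{lemma}\label{lem:sep}
Let $n\ge2$, $0<\Delta\le\sqrt2$ and $\nu:=8/\Delta^2-2$. If $\cP$ consists of at most $n$ points at distance at least $\Delta$ from $\vx$, then $\vx$ is $(q,\tau)$-exposed relative to $\cP$ with $\tau\le1$ and
\[
q=c\,\Delta^4n^{-\nu}/\ln n .
\]
The exponent is optimal: for fixed $\Delta$ and $d\ge n$, some set of $n$ points at mutual distance at least $\Delta$ has a point on which a neuron fires alone with probability at most $n^{-\nu+o(1)}$.
\end{lemma}

A union bound over the inputs gives recovery of the entire dataset.

\begin{corollary}\label{cor:sep}
Let $\vx_1,\dots,\vx_n$, $n\ge2$, be at mutual distance at least $\Delta\in(0,\sqrt2]$, and let $\ell=\ln(en/\delta)$. If
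\[
p\ge C\Delta^{-4}(m+\ell)\big(\sqrt{m+\ell}+\omega\big)\,n^{8/\Delta^2-2}\ln n,
\]
then, with probability at least $1-\delta$, Algorithm~\ref{alg} returns every active input of every run on this dataset.
\end{corollary}

There is no restriction relating $n$ and $d$, and the inputs may be linearly dependent.

\subsection{Reconstruction guarantees for wide upper layers}

Theorem~\ref{thm:all} requires $p$ to be larger than $m$. This cannot be avoided for arbitrary signals: when $m>p$, a signal orthogonal to all the $\vv_{j,0}$ leaves the first layer unchanged. In actual training, however, the upper layers see the $\vv_j$ only through the forward pass.

We call a run \emph{causal up to step $t_0$} if $B_0,\dots,B_{t_0}$ are fixed in advance and each signal at a step $t\le t_0$ is a measurable function of three things: the forward values $\vh_{t'}(\vx')$ for $t'\le t$ and $\vx'\in B_{t'}$; the vectors $\vu_{j,0}$; and a random element $\psi$ independent of the initialization in Assumption~\ref{as:init}. Backpropagation through any network (\ref{eq:net}) has this property, with $\psi$ containing the initial parameters of $F$.

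\begin{theorem}\label{thm:first}
Let $\vx$ be $(q,\tau)$-exposed relative to $(\cP,\cD)$. Consider a run that first uses $\vx$ at step $t_0$, is causal up to $t_0$, and has $B_0,\dots,B_{t_0}\subseteq\cP\cup\{\vx\}$. Let $s>0$ and $\ell=\ln(e/\delta)$. If
\[
p\ge C\,(\ell/q)\max\{m^{1/3},\tau/s\},
\]
then the following holds with probability at least $1-\delta$. If $\|\vbeta_{t_0,\vx}\|\ge s$, then after every continuation of the run on $\cP\cup\{\vx\}$, Algorithm~\ref{alg} returns $\vx$ from a row with $|\Delta b_j|\ge s/2$. When $s\ge2\tau$, the continuation may use all of $\cD$.
\end{theorem}

\begin{proof}[Proof sketch]
The traps for $\vx$ have no effect on training before step $t_0$. At that step, the upper layers see only one linear combination of their outgoing weights. The remaining Gaussian randomness is enough to switch off one of the traps.
\end{proof}

The same conclusion holds with heavy-ball momentum, which only moves the switched-off neuron further along $-\tx$.

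We now specialize to fully connected networks of depth $L\ge2$ and constant width $p$. Let $\vh_2=\vh$, $\vh_{l+1}=\mW_{l+1}(\vh_l)_+$ and $f=\gamma(2/p)^{(L-1)/2}h_L$, where $h_L$ is a scalar and all initial weights are independent $\mathcal N(0,1)$ variables. The NTK scaling has $\gamma=1$ and step size $\eta=\eta_0$. The $\mu$P scaling has $\gamma=p^{-1/2}$ and $\eta=\eta_0p$.

\begin{corollary}\label{cor:deep}
Let each of $\vx_1,\dots,\vx_n$ be $(q,\tau)$-exposed relative to the others, and let $\ell=\ln(en/\delta)$ and $r_0>0$. Train the network above by gradient descent on $\frac12\sum_i(f(\vx_i)-y_i)^2$ with step size $\eta$. If
\[
p\ge C\Big[\Big(\frac\ell q\Big)^{3/2}+\Big(\frac{\ell\tau}{q\,r_0\,\eta\gamma}\Big)^2+L^2(\ell+\ln L)\Big],
\]
then, with probability at least $1-\delta$, for every $T\ge1$, Algorithm~\ref{alg} returns every $\vx_i$ whose initial residual is at least $r_0$ in absolute value.
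\end{corollary}

For orthogonal inputs and fixed $L$, $\eta_0$ and $r_0$, this width is $\tilde O(n^3)$ under $\mu$P and $\tilde O(n^4)$ in the NTK scaling. Training need not converge.

\section{Data reconstruction for data on a manifold}\label{sec:manifold}

The exponent in Corollary~\ref{cor:sep} grows as the inputs get closer. Low intrinsic dimension removes this growth.

\begin{assumption}\label{as:manifold}
All inputs lie on a compact smooth submanifold $\cM\subseteq\Sd$ of dimension $k\ge1$, without boundary.
\end{assumption}

The attacker does not need to know $\cM$. Let $\Pi_\vx^\perp$ be the projection onto the orthogonal complement of the tangent space at $\vx$. We measure curvature by
\begin{equation}\label{eq:K}
K(\vw):=\sup_{\vx\ne\vx'\in\cM}\frac{|\ip{\vw}{\Pi_\vx^\perp(\vx'-\vx)}|}{\|\vx'-\vx\|^2},\qquad \Gamma:=\E_{\vw\sim\mathcal N(0,\mI)}K(\vw).
\end{equation}
By Taylor's theorem and compactness, $K$ is a finite seminorm. The number $\Gamma$ does not change when $\R^d$ is embedded in a larger Euclidean space.

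For the unit sphere of an $r$-dimensional subspace, which is the setting of \cite{tmmc}, we have $k=r-1$ and $\Gamma\le\sqrt r/2$. For a curved example, take the normalized curve $\theta\mapsto(l^{-4}\cos l\theta,\,l^{-4}\sin l\theta)_{l\le d/2}$, which describes the translates of a periodic signal. It spans $\R^d$, yet $K(\vw)\le C\sum_ll^{-2}(|w_{2l-1}|+|w_{2l}|)$, so $\Gamma$ is bounded uniformly in $d$.

We also fix a probability measure $\mu$ on $\cM$ whose density is bounded above and away from zero. There is then $A\ge1$ such that every ball of radius $r\le1$ centered on $\cM$ has measure between $r^k/A$ and $Ar^k$.

\subsection{Recovery guarantees}

\begin{lemma}\label{lem:manifold}
Let Assumption~\ref{as:manifold} hold. Let $\vx\in\cM$, $0<\Delta\le1$ and $\cP=\{\vx'\in\cM:\|\vx'-\vx\|\ge\Delta\}$. Then $\vx$ is $(q,\tau)$-exposed relative to $(\cP,\cM)$, with
\[
\tau=\sqrt k\,\Delta^2\qquad\text{and}\qquad q=e^{-C(k+\Gamma^2)}\Delta^{k+2}.
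\]
\end{lemma}

\begin{proof}[Proof sketch]
The preactivation must peak within distance $\Delta$ of $\vx$, which has probability of order $\Delta^k$. The bias must then put the height of the peak in an interval of length of order $\Delta^2$. The same scaling of small caps is familiar from the theory of random polytopes \cite{bl}.
\end{proof}

Say that $\vx$ is \emph{$\Delta$-isolated} in a run if every other input of the run is at distance at least $\Delta$ from it.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:manifold} hold, and let $\vx\in\cM$, $0<\Delta\le1$ and $\ell=\ln(e/\delta)$. If
\[
p\ge e^{C(k+\Gamma^2)}(m+\ell)\big(\sqrt{m+\ell}+\omega\big)\,\Delta^{-(k+2)},
\]
then, with probability at least $1-\delta$, Algorithm~\ref{alg} returns $\vx$ after every run on $\cM$ in which $\vx$ is active and $\Delta$-isolated.
\end{theorem}

\begin{proof}
Insert Lemma~\ref{lem:manifold} into Theorem~\ref{thm:all}, and absorb the factor $\tau\le\sqrt k$ into the exponential.
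\end{proof}

The number of other inputs is unrestricted. If a dataset of $n$ points has separation of order $n^{-1/k}$, a union bound shows that all its active inputs are recovered at width $\tilde O(n^{1+2/k})$, for fixed $\cM$, $m$ and $\omega$. For constant-width deep networks under $\mu$P, Corollary~\ref{cor:deep} gives width $\tilde O(n^{3/2+3/k})$.

\subsection{A matching lower bound for all algorithms}

Below the width of Theorem~\ref{thm:upper}, distant inputs can cancel the gradient of $\vx$ exactly. This is an instance of gradient forging \cite{thudi}. Given the initialization, call $\vx\in\cM$ \emph{$\Delta$-forgeable} if there are finitely many $\vx'_l\in\cM$ with $\|\vx'_l-\vx\|>\Delta$, and numbers $\alpha_l$, with the following property. For every $\vbeta\in\R^m$, a first step with signal $\vbeta$ on $\vx$ and signals $\alpha_l\vbeta$ on the $\vx'_l$ changes no $\vu_j$ and no $\vv_j$.

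\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:manifold} hold with $\cM$ connected and real-analytic, and draw $\vx\sim\mu$ independently of the initialization. There is $\Delta_0(\cM)>0$ such that, for all $\Delta\le\Delta_0$,
\[
\PP[\vx\text{ is $\Delta$-forgeable}]\ge1-4A\Gamma\,p\,\Delta^{k+2}.
\]
Consequently, consider any algorithm that maps the initial and final parameters to a finite list. For some $\vx\in\cM$, with probability at least $1-4A\Gamma p\Delta^{k+2}$, it misses $\vx$ after some run on $\cM$ in which $\vx$ is active and $\Delta$-isolated.
\end{theorem}

\begin{proof}[Proof sketch]
We show that $\vx$ is forgeable unless the zero set of some neuron is nonempty and lies entirely within distance $\Delta$ of $\vx$. For each neuron, this has probability $O(\Delta^{k+2})$.
\end{proof}

For fixed $\cM$, $m$, $\omega$ and $\delta$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to a constant factor. In the subspace model of \cite{tmmc}, the optimal width is thus of order $\Delta^{-(r+1)}$.

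The lower bound does not need an unusual optimizer. For a two-layer network with squared loss, any signals at the first step are produced by suitable labels. The initialization is then a stationary point of the loss on a dataset in which $\vx$ has nonzero residual. Note that this dataset depends on the initialization, and its other points may be close to one another.

\subsection{The number of stored inputs for large datasets}

When $n\gg p$, few inputs are isolated in the whole dataset. By Theorem~\ref{thm:first}, however, an input only has to be isolated from those that come before it.

\begin{theorem}\label{thm:count}
Let Assumption~\ref{as:manifold} hold, and draw $\vx_1,\dots,\vx_n$ independently from $\mu$. Consider a run on $\cM$ whose first $n$ steps are causal given the data and use $\vx_1,\dots,\vx_n$ one at a time, in this order. The rest of the run is arbitrary. Put $\bar p=p/m^{1/3}$. There are $c_1,C_1>0$, depending only on $k$, $\Gamma$, $A$ and $\delta$, such that the following hold.
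\begin{enumerate}
\item[(i)] For each $i\le\min\{n,c_1\bar p^{\,k/(k+2)}\}$, with probability at least $1-\delta$, either Algorithm~\ref{alg} returns $\vx_i$ or the first signal of $\vx_i$ has norm less than $C_1\bar p^{\,-2/(k+2)}$.
\item[(ii)] The expected number of indices $i$ such that some neuron initially fires on $\vx_i$ and on none of $\vx_1,\dots,\vx_{i-1}$ is at most $C_1p^{k/(k+2)}$.
\end{enumerate}
\end{theorem}

The threshold on the signal in (i) tends to zero with the width, whereas $\mu$P is designed to keep signals of order one. Suppose that $m$ is bounded, that the first signals exceed this threshold, that every firing produces a nonzero update, and that the step sizes are generic. By Proposition~\ref{prop:sound}, only the inputs counted in (ii) can be returned. The expected number of recovered inputs among $\vx_1,\dots,\vx_n$ is therefore
\[
\Theta\big(\min\{n,\ p^{k/(k+2)}\}\big)\qquad\text{for large }p.
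\]

\paragraph{Conclusion.}
A wide, randomly initialized ReLU layer keeps exact copies of its training inputs, and further gradient steps on those inputs cannot remove them. On a manifold, the quantity that decides whether an isolated input must leak is $p\Delta^{k+2}$. Feature learning and weight decay do not prevent this leakage, and neither does having far more samples than parameters.

The results use the flat part of the ReLU, trained random biases and a known initialization. They do not cover smooth activations, adaptive optimizers or added noise. The constants are large, and for close inputs in high dimension the widths in \cite{iurada,tc} are much smaller in the regimes where those results apply. The proofs point to three defenses that fall outside our model: keeping the initialization secret, adding noise, and removing rarely active neurons before release.

\begin{thebibliography}{99}\small
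\bibitem{bl} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.
\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem{boenisch} F.~Boenisch, A.~Dziedzic, R.~Schuster, A.~S. Shamsabadi, I.~Shumailov and N.~Papernot. When the curious abandon honesty: Federated learning is not private. \emph{IEEE EuroS\&P}, 2023.
\bibitem{diana} F.~Diana, A.~Nusser, C.~Xu and G.~Neglia. Cutting through privacy: A hyperplane-based data reconstruction attack in federated learning. \emph{UAI}, 2025.
\bibitem{dhl} S.~S. Du, W.~Hu and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem{ft} S.~Feng and F.~Tram\`er. Privacy backdoors: Stealing data with corrupted pretrained models. \emph{ICML}, 2024.
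\bibitem{haim} N.~Haim, G.~Vardi, G.~Yehudai, O.~Shamir and M.~Irani. Reconstructing training data from trained neural networks. \emph{NeurIPS}, 2022.
\bibitem{hn} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.}, 376, 2020.
\bibitem{iurada} L.~Iurada, S.~Bombari, T.~Tommasi and M.~Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.
\bibitem{loo} N.~Loo, R.~Hasani, M.~Lechner, A.~Amini and D.~Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. \emph{ICLR}, 2024.
\bibitem{pan} X.~Pan, M.~Zhang, Y.~Yan, J.~Zhu and M.~Yang. Exploring the security boundary of data reconstruction via neuron exclusivity analysis. \emph{USENIX Security}, 2022.
\bibitem{phong} L.~T. Phong, Y.~Aono, T.~Hayashi, L.~Wang and S.~Moriai. Privacy-preserving deep learning via additively homomorphic encryption. \emph{IEEE Trans. Inf. Forensics Secur.}, 13, 2018.
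\bibitem{shen} Y.~Shen, Z.~Wang, J.~Qian and Q.~Lei. Data reconstruction: Identifiability and optimization with sample splitting. arXiv:2602.08723, 2026.
\bibitem{tc} E.~Tansley and C.~Cartis. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583, 2026.
\bibitem{tmmc} E.~Tansley, R.~Makhlouf, E.~Massart and C.~Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519, 2026.
\bibitem{thudi} A.~Thudi, H.~Jia, I.~Shumailov and N.~Papernot. On the necessity of auditable algorithmic definitions for machine unlearning. \emph{USENIX Security}, 2022.
\bibitem{wll} Z.~Wang, J.~D. Lee and Q.~Lei. Reconstructing training data from model gradient, provably. \emph{AISTATS}, 2023.
\bibitem{yanghu} G.~Yang and E.~J. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. \emph{ICML}, 2021.
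\end{thebibliography}

\appendix
\section{Proofs of the theoretical results}\label{app}

We use three standard facts.
\begin{itemize}
\item[(F1)] A binomial variable with mean $M$ is less than $M/2$ with probability at most $e^{-M/8}$.
\item[(F2)] For $t\ge0$, a standard Gaussian vector $\vg\in\R^m$ satisfies $\PP[\|\vg\|>\sqrt m+t]\le e^{-t^2/2}$, and a standard Gaussian scalar satisfies $\PP[g>t]\le\frac12e^{-t^2/2}$.
\item[(F3)] With probability at least $1-\delta$, a sample of $C(m+\ln(e/\delta))$ independent points from a distribution on $\R^m$ meets every halfspace of mass greater than $0.15$. This is the $\varepsilon$-net theorem \cite{behw} for halfspaces, which have VC dimension $m+1$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Let $\mathcal E((\vw,b),(\vw',b'))=\ip{\vw}{\vw'}-bb'$. For inputs $\vx$ and $\vx'$, we have $\mathcal E(\tx,\tx')=0$ if and only if $\vx=\vx'$. Fix $j$ and put $\bm d_t=\vu_{j,t}-\vu_{j,0}$. We prove two claims by induction on $t$, for almost all step sizes. If exactly one input $\vx'$ has contributed before step $t$, then $\bm d_t$ is a nonzero multiple of $\tx'$. If at least two have contributed, then $\mathcal E(\bm d_t,\bm d_t)\ne0$. These claims imply the proposition.

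Fix the step sizes before step $t$. Then $\bm d_{t+1}=\bm d_t-\sum_{\vx\in S}\eta_{t,\vx}g_\vx\tx$, where $S$ is the set of inputs that contribute at step $t$ and the $g_\vx$ are fixed nonzero numbers. The first claim at time $t+1$ excludes at most one value of one step size.

For the second claim, $\mathcal E(\bm d_{t+1},\bm d_{t+1})$ is a polynomial in $(\eta_{t,\vx})_{\vx\in S}$. It vanishes identically only if $|S|\le1$, $\mathcal E(\bm d_t,\bm d_t)=0$, and $\mathcal E(\bm d_t,\tx)=0$ for $\vx\in S$. By the induction hypothesis, at most one input has then contributed up to and including step $t$. Otherwise the polynomial is nonzero almost everywhere. Fubini's theorem completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Write $\vbeta_t=\vbeta_{t,\vx}$, with $\vbeta_t=0$ if $\vx\notin B_t$. Abbreviate $z_{j,t}=z_{j,t}(\vx)$ and put $\vxi_{j,t}=(z_{j,t},\vv_{j,t})\in\R^{1+m}$. Define a linear map and a quadratic form on $\R^{1+m}$ by
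\[
\mM_t(z,\vv)=(z-\ip{\vv}{\vbeta_t},\ \vv-\omega^2z\vbeta_t),\qquad Q(a,\vc)=a^2-\omega^2\|\vc\|^2 .
\]
Then $\mM_t^\top(a,\vc)=(a-\omega^2\ip{\vc}{\vbeta_t},\ \vc-a\vbeta_t)$. Expanding and using the Cauchy--Schwarz inequality, we get, for every $\vlam=(a,\vc)$,
\begin{equation}\label{eq:Q}
Q(\mM_t^\top\vlam)=Q(\vlam)+\omega^4\ip{\vc}{\vbeta_t}^2-\omega^2a^2\|\vbeta_t\|^2\le(1-\omega^2\|\vbeta_t\|^2)\,Q(\vlam).
\end{equation}
Let $\vlam_t=(a_t,\vc_t):=\mM_0^\top\cdots\mM_{t-1}^\top(1,\bm0)$. Call a time $t$ \emph{open} if $z_{j,t'}>0$ for all $j\in J$ and all $t'\le t$.

\emph{Step 1.} We show that at every open time $t$ the following hold for all $j\in J$:
\begin{enumerate}
\item[(a)] $\vxi_{j,t}=\mM_{t-1}\cdots\mM_0\,\vxi_{j,0}$ and $\vu_{j,t}-\vu_{j,0}=\frac12(z_{j,t}-z_{j,0})\tx$;
\item[(b)] $Q(\vlam_t)\le\prod_{t'<t}(1-\omega^2\|\vbeta_{t'}\|^2)$, and every factor in the product is positive;
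\item[(c)] $\|\vc_t\|\le2\varepsilon$, and neuron $j$ fires on no point of $\cP$ at time $t$.
\end{enumerate}
These hold at $t=0$. Suppose that they hold at an open time $t$. At step $t$, the neurons of $J$ fire on $\vx$ and on no point of $\cP$. By (\ref{eq:run}) and $\|\tx\|^2=2$, property (a) holds at time $t+1$, whether or not $t+1$ is open. In particular,
\[
z_{j,t+1}=a_{t+1}z_{j,0}+\ip{\vc_{t+1}}{\vv_{j,0}}.
\]
Now let $t+1$ be open. By (\ref{eq:surround}), some $j\in J$ has $\ip{\vc_{t+1}}{\vv_{j,0}}\le-\|\vc_{t+1}\|$, so $a_{t+1}z_{j,0}>\|\vc_{t+1}\|$. Hence $a_{t+1}>0$ and $\|\vc_{t+1}\|\le\varepsilon a_{t+1}$. Since $\varepsilon\omega\le\frac12$, this gives
\[
Q(\vlam_{t+1})\ge\tfrac34a_{t+1}^2>0 .
\]
Next apply (\ref{eq:Q}) to $\mM_0^\top,\mM_1^\top,\dots,\mM_t^\top$ in this order. The factors with $t'<t$ are positive, so the inequalities can be chained, and $Q(\vlam_{t+1})\le\prod_{t'\le t}(1-\omega^2\|\vbeta_{t'}\|^2)$. The left side is positive, so the last factor is positive too. This proves (b).

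It follows that $Q(\vlam_{t+1})\le1$, so $a_{t+1}\le2$ and $\|\vc_{t+1}\|\le2\varepsilon$. Thus $z_{j,t+1}\le2\varepsilon(1+R)\le\tau$ for all $j\in J$. For $\vx'\in\cP$, property (a) and (\ref{eq:kappa}) give
\begin{equation}\label{eq:others}
z_{j,t+1}(\vx')=z_{j,0}(\vx')+\kappa(\vx,\vx')(z_{j,t+1}-z_{j,0}),
\end{equation}
which is at most $-\tau+\tau=0$. This proves (c).

\emph{Step 2.} Suppose that $T$ is not open, and let $t+1$ be the first time that is not. Some $j\in J$ has $z_{j,t+1}\le0$. Property (a) holds at time $t+1$, so (\ref{eq:others}) shows that this neuron fires nowhere on $\cP\cup\{\vx\}$. It is never updated again. Its row is a multiple of $\tx$, and $|\Delta b_j|\ge z_{j,0}/2\ge\varepsilon/4$.

\emph{Step 3.} Suppose that $T$ is open. By (a), every row in $J$ is a multiple of $\tx$, and
\[
2\Delta b_j=(a_T-1)z_{j,0}+\ip{\vc_T}{\vv_{j,0}}.
\]
Apply (\ref{eq:surround}) to $\vc_T$ if $a_T\le1$, and to $-\vc_T$ otherwise. This gives $j\in J$ with $2|\Delta b_j|\ge\frac\varepsilon2|a_T-1|+\|\vc_T\|$. On the other hand, (b), (c) and $2\varepsilon\omega\le1$ give
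\[
\omega^2s^2\le1-Q(\vlam_T)\le2|a_T-1|+\omega^2\|\vc_T\|^2\le2|a_T-1|+\frac{\|\vc_T\|}{2\varepsilon}\le\frac{8|\Delta b_j|}{\varepsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $N=\lceil C'(m+\ell)\rceil$, where $C'$ is a large absolute constant. Put
\[
R=\sqrt m+\sqrt{2\ln(3N/\delta)},\qquad\varepsilon=\min\Big\{\frac{\tau}{4R},\frac1{2\omega}\Big\}.
\]
Then $2\varepsilon\omega\le1$, $2\varepsilon(1+R)\le\tau$ and $\tau/\varepsilon=O(H)$. The expected number of $\varepsilon$-traps is at least $pq\varepsilon/\tau$, which is at least $2N$ if $C$ is large. By (F1), there are at least $N$ of them except with probability $\delta/3$. Let $J$ consist of the first $N$.

The set $J$ depends only on the $\vu_{j,0}$, so the $\vv_{j,0}$ with $j\in J$ are independent standard Gaussian vectors. By (F2), their norms are at most $R$ except with probability $\delta/3$. For each unit vector $\vc$, the halfspace $\{\vv:\ip{\vc}{\vv}\le-1\}$ has Gaussian mass greater than $0.15$. By (F3), the second condition in (\ref{eq:surround}) holds except with probability $\delta/3$. These events concern only the initialization, and on their intersection Lemma~\ref{lem:group} applies to every run.
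\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Write $\vw=g\vx+\vw^\perp$ with $\vw^\perp\perp\vx$, so that $z(\vx)=g+b$. For $\vx'\in\cP$, put $\rho=\ip{\vx}{\vx'}\le1-\Delta^2/2$. Then
\[
z(\vx')=z(\vx)-(1-\rho)g+\ip{\vw^\perp}{\vx'},
\]
where the last term is centered Gaussian with variance $1-\rho^2\le\frac\nu2(1-\rho)^2$. Put $G=\sqrt{\nu\ln n}\ge1$ and $\tau=\Delta^2/(4G)\le1$. By (F2) and a union bound, with probability at least $\frac12$ we have $\ip{\vw^\perp}{\vx'}\le(1-\rho)G$ for all $\vx'\in\cP$.

Consider also the independent event that
\[
G+1/G\le g\le G+2/G\qquad\text{and}\qquad\varepsilon/2<g+b\le\varepsilon .
\]
This region of the $(g,b)$ plane has area $\varepsilon/(2G)$. On it, $b^2\le g^2\le G^2+8$, so the density is at least $e^{-8}n^{-\nu}/(2\pi)$. On both events, $z(\vx')\le\tau-(1-\rho)/G\le-\tau$ for all $\vx'\in\cP$, so the neuron is an $\varepsilon$-trap. We may therefore take $q=e^{-8}\tau n^{-\nu}/(8\pi G)$. Since $G^2\le8\Delta^{-2}\ln n$, this is at least $c\Delta^4n^{-\nu}/\ln n$.

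For optimality, let $\rho=1-\Delta^2/2\ge0$ and let $\vx,\ve_1,\dots,\ve_{n-1}$ be orthonormal. The points $\vx$ and $\rho\vx+\sqrt{1-\rho^2}\,\ve_l$ are at mutual distance at least $\Delta$. Put $M=\max_l\ip{\vw}{\ve_l}$. If the neuron fires on $\vx$ alone, then $g>-b\ge\rho g+\sqrt{1-\rho^2}M$, which implies $g>-b\ge\sqrt{\nu/2}\,M$. Fix $\theta\in(0,1)$. The event $M\le\sqrt{2\theta\ln n}$ has probability $(1-n^{-\theta-o(1)})^{n-1}$, which decays faster than every power of $n$. Outside this event, both $g$ and $-b$ exceed $\sqrt{\theta\nu\ln n}$, which has probability at most $n^{-\theta\nu}$. Let $\theta$ tend to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Put
\[
\ell'=\ln(5/\delta),\quad R=\sqrt m+2\sqrt{2\ell'},\quad\varepsilon=\min\{s,\tau m^{-1/3}\},\quad N=\lceil4R^2m^{-2/3}\rceil,\quad N'=\lceil50\ell'\rceil .
\]
Then $N=O(\ell m^{1/3})$. The hypothesis gives $pq\ge C\ell m^{1/3}$ and $pq\varepsilon/\tau\ge C\ell$. By (F1), except with probability $2\delta/5$, there are at least $N$ $\tau$-traps and at least $N'$ $\varepsilon$-traps. Let $J$ be the set of all traps of these two kinds. Put $\vz=(z_{j,0}(\vx))_{j\in J}$ and $\hat\vz=\vz/\|\vz\|$. The $\tau$-traps give $\|\vz\|\ge\tau\sqrt N/2\ge\varepsilon R$. Hence $0<\hat z_j\le1/R$ for every $\varepsilon$-trap $j$.

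Condition on $\psi$, on all the $\vu_{j,0}$, and on the $\vv_{j,0}$ with $j\notin J$. Let $\mV$ be the standard Gaussian matrix with rows $\vv_{j,0}$, $j\in J$. Before step $t_0$, the neurons in $J$ do not fire. They are therefore not updated, and by causality the run before $t_0$ does not depend on $\mV$. At step $t_0$ they affect only $\vh_{t_0}(\vx)$, through $\mV^\top\vz$. So $\vbeta:=\vbeta_{t_0,\vx}$ is a function of $\mV^\top\hat\vz$. Let $\hat\vbeta=\vbeta/\|\vbeta\|$, or a fixed unit vector if $\vbeta=0$.

The matrix $(\mI-\hat\vz\hat\vz^\top)\mV$ is independent of $\mV^\top\hat\vz$. Hence, for an additional independent $g_0\sim\mathcal N(0,1)$, the vector $\vg:=(\mI-\hat\vz\hat\vz^\top)\mV\hat\vbeta+g_0\hat\vz$ is standard Gaussian, and
\[
\mV\hat\vbeta=\vg+\big(\ip{\mV^\top\hat\vz}{\hat\vbeta}-g_0\big)\hat\vz .
\]
By (F2), except with probability $2\delta/5$, the scalar in parentheses is at least $-R$. Since $\PP[g_j\ge2]>1/50$, except with probability $\delta/5$ some $\varepsilon$-trap $j$ has $g_j\ge2$. For this trap, $\ip{\vv_{j,0}}{\hat\vbeta}\ge2-R\hat z_j\ge1$.

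If $\|\vbeta\|\ge s$, it follows that $\vu_{j,t_0+1}=\vu_{j,0}-\frac a2\tx$ with $a\ge s$. Thus $z_{j,t_0+1}\le z_{j,0}-s\,\kappa(\vx,\cdot)$ on the sphere. The right side is nonpositive on $\cP$, and also at $\vx$ because $\varepsilon\le s$. If $s\ge2\tau$, it is nonpositive on all of $\cD$. So the neuron is never updated again, and $|\Delta b_j|=a/2\ge s/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
Fix $i$. At initialization, $\partial h_L/\partial\vh=\mW_L\mD_{L-1}\mW_{L-1}\cdots\mW_3\mD_2$, where $\mD_l$ is the diagonal matrix of the indicators of $\vh_l(\vx_i)>0$. For $L=2$ the product is $1$.

We bound its norm by the symmetrization of \cite{hn}. Let $\mW_2$ have columns $\vv_{j,0}$. Replace $\mW_l$ by $\mS_l\mW_l\mS_{l-1}$ for $2\le l\le L$, where $\mS_1$ and $\mS_L$ are identities and the other $\mS_l$ are independent diagonal matrices of random signs. The law of the weights is unchanged, and the sign matrices cancel in the norm of the product. Given the $\mW$'s and the earlier signs, $\mS_l$ makes the diagonal of $\mD_l$ a sequence of independent fair bits, unless layer $l-1$ outputs zero. The probability that some layer outputs zero is at most $L2^{-p}$. Up to an event of that probability, we may therefore take the $\mD_l$ to be independent of each other and of the weights.

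By rotational invariance, the squared norm is then a product of $L-2$ independent copies of $\sum_{j\le p}\chi_jg_j^2$, with fair bits $\chi_j$ and standard Gaussians $g_j$. By Bernstein's inequality, each copy is at least $(1-\frac1{2L})\frac p2$ except with probability $e^{-cp/L^2}$. The product is then at least $\frac12(p/2)^{L-2}$. Hence $\|\partial f/\partial\vh\|\ge\gamma/\sqrt p$ except with probability $\delta/(2n)$.

On this event, a residual of absolute value at least $r_0$ gives $\|\vbeta_{0,\vx_i}\|\ge s:=2r_0\eta\gamma/\sqrt p$. Since $m\le p$, the hypothesis on $p$ implies that of Theorem~\ref{thm:first} with this $s$, with $t_0=0$ and with failure probability $\delta/(2n)$. A union bound over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:manifold}]
The tangent space at $\vx$ is orthogonal to $\vx$. Write $\vw=g\vx+\vw_{\rm tan}+\vw_{\rm nor}$, where $\vw_{\rm tan}$ is tangent and $\vw_{\rm nor}$ is orthogonal to both $\vx$ and the tangent space. The three parts are independent. For $\vx'\in\cM$ and $r=\|\vx'-\vx\|$, we have $\ip{\vx}{\vx'-\vx}=-r^2/2$, and so
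\[
z(\vx')\le z(\vx)-\tfrac12gr^2+\|\vw_{\rm tan}\|\,r+K(\vw_{\rm nor})\,r^2 .
\]
Put $G=4\Gamma+6\sqrt k$ and consider three independent events.
\begin{itemize}
\item $K(\vw_{\rm nor})\le2\Gamma$. Since $K$ is convex, Jensen's inequality gives $\E K(\vw_{\rm nor})\le\Gamma$. So this event has probability at least $\frac12$.
\item $\|\vw_{\rm tan}\|\le\sqrt k\Delta$. This holds when all $k$ coordinates lie in $[-\Delta,\Delta]$, so it has probability at least $(\Delta/3)^k$.
\item $G\le g\le G+1$ and $\varepsilon/2<g+b\le\varepsilon$. Here $|b|\le g$, because $\varepsilon\le\tau\le G$. So this event has probability at least $\varepsilon e^{-(G+1)^2}/(4\pi)$.
\end{itemize}
On their intersection, $z(\vx')\le\tau+\sqrt k(\Delta r-3r^2)$. For $r\ge\Delta$, this is at most $\tau-2\sqrt k\,r^2\le-\tau$. For $r<\Delta$, it is at most $\frac{13}{12}\tau$, which is at most $2\tau\kappa(\vx,\vx')$ because $\kappa(\vx,\vx')\ge\frac34$. The neuron is therefore an $\varepsilon$-trap. We may take $q=\tau(\Delta/3)^ke^{-(G+1)^2}/(8\pi)\ge e^{-C(k+\Gamma^2)}\Delta^{k+2}$.
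\end{proof}

The last two proofs share an estimate. Let $Z=\max_\cM z$ for a neuron at initialization, and let the maximum be attained at $\vx^*$. Since $\cM$ has no boundary, $\vw$ is orthogonal to the tangent space at $\vx^*$. By (\ref{eq:K}),
\begin{equation}\label{eq:peak}
z(\vx')\ge Z-K(\vw)\|\vx'-\vx^*\|^2\qquad\text{for all }\vx'\in\cM.
\end{equation}
Given $\vw$, the variable $Z$ is a shift of $b$ and has density at most $\frac12$. Hence
\begin{equation}\label{eq:height}
\PP[0\le Z\le K(\vw)\,t]\le\Gamma t/2\qquad\text{for all }t>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $O=\{\vx'\in\cM:\|\vx'-\vx\|>\Delta\}$. By compactness, we can choose $\Delta_0\le1$ so that every closed ball of radius at most $\Delta_0$ centered on $\cM$ meets $\cM$ in a smoothly embedded closed disc. Then $O$ is open, nonempty and connected. Let $Z_j$ be the zero set of $z_{j,0}$ on $\cM$. Call neuron $j$ \emph{confined} if $Z_j$ is nonempty and disjoint from $O$.

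\emph{Step 1: confined neurons are rare.} A confined neuron has constant sign on $O$. Suppose that the sign is negative. Its maximum $Z$ is nonnegative, so the maximizer and all the zeros lie within distance $\Delta$ of $\vx$. Applying (\ref{eq:peak}) at a zero gives $0\le Z\le4K(\vw_j)\Delta^2$. This condition does not involve $\vx$, and by (\ref{eq:height}) it has probability at most $2\Gamma\Delta^2$. Given the neuron, $\vx$ must also lie within distance $\Delta$ of any fixed point of $Z_j$, which has probability at most $A\Delta^k$. The positive sign is symmetric. So some neuron is confined with probability at most $4A\Gamma p\Delta^{k+2}$.

\emph{Step 2: without confined neurons, $\vx$ is forgeable.} Let $\Phi_j(\vx')=\ind\{z_{j,0}(\vx')>0\}\,\tx'$ and $\Phi=(\Phi_j)_{j\le p}$. At the first step, a signal $\alpha\vbeta$ on $\vx'$ changes $\vu_j$ by $-\frac\alpha2\ip{\vv_{j,0}}{\vbeta}\Phi_j(\vx')$ and $\vv_j$ by $-\alpha\omega^2\ip{\vu_{j,0}}{\Phi_j(\vx')}\vbeta$. Both changes are linear in $\alpha\Phi(\vx')$. It therefore suffices to show that $\Phi(\vx)$ lies in the span of $\Phi(O)$. By duality, we must show that every function
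\[
\Psi(\vx')=\sum_{j=1}^p\ind\{z_{j,0}(\vx')>0\}\,\varphi_j(\vx'),\qquad\varphi_j\text{ affine},
\]
that vanishes on $O$ also vanishes at $\vx$. We use the fact that an affine function that vanishes on a nonempty open subset of $\cM$ vanishes on all of $\cM$, since $\cM$ is connected and analytic.

Fix $\vx$. Almost surely, each neuron $j$ with $Z_j\cap O\ne\emptyset$ has a zero in $O$ at which its differential on $\cM$ is nonzero and no other preactivation vanishes. Indeed, $-b_j$ is almost surely a regular value of $\ip{\vw_j}{\cdot}$ on $\cM$, by Sard's theorem, and the other neurons are independent of neuron $j$. Near such a zero, $\Psi=\varphi+\ind\{z_{j,0}>0\}\varphi_j$ for an affine function $\varphi$. Thus $\varphi$ and $\varphi+\varphi_j$ each vanish on a nonempty open subset of $\cM$, and so $\varphi_j=0$ on $\cM$.

Every other neuron has $Z_j=\emptyset$, because none is confined, and hence has constant sign on $\cM$. So $\Psi$ is affine on $\cM$. It vanishes on $O$, and therefore at $\vx$.

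\emph{Step 3: failure of every algorithm.} If $\vx$ is forgeable, there is a run in which it is active and $\Delta$-isolated and the final parameters equal the initial ones. The list computed from these parameters is finite and independent of $\vx$. Since $\mu$ has no atoms, it contains $\vx$ with probability zero. Averaging over $\vx$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
(i) Let $\Delta=(C_2/\bar p)^{1/(k+2)}$ and $s=2\sqrt k\Delta^2$. Choose $C_2=C_2(k,\Gamma,\delta)$ so that, with $q$ and $\tau=s/2$ from Lemma~\ref{lem:manifold}, the width condition of Theorem~\ref{thm:first} holds with failure probability $\delta/2$. Choose $c_1$ so that $c_1\bar p^{\,k/(k+2)}=\delta/(2A\Delta^k)$, and take $C_1\ge2\sqrt k\,C_2^{2/(k+2)}$. If $\Delta>1$, there is no index $i$ to consider.

Otherwise, $\vx_i$ is within distance $\Delta$ of an earlier input with probability at most $iA\Delta^k\le\delta/2$. Condition on data for which this does not happen, and apply Theorem~\ref{thm:first} with $\cD=\cM$. Since $s=2\tau$, the rest of the run may use any points of $\cM$.

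(ii) For one neuron at initialization, let $\pi=\mu\{z>0\}$. If $\pi>0$, then $Z>0$, and (\ref{eq:peak}) gives $\pi\ge A^{-1}\min\{1,Z/K(\vw)\}^{k/2}$. For $t<1/A$, the event $0<\pi\le t$ therefore implies $0<Z\le K(\vw)(At)^{2/k}$. By (\ref{eq:height}),
\[
\PP[0<\pi\le t]\le(1+\Gamma)(At)^{2/k},
\]
and this bound is trivial for $t\ge1/A$. For an integer $N\ge1$, the probability that the neuron fires on some $\vx_i$ and that the first such index exceeds $N$ is at most
\[
\E\big[\ind\{\pi>0\}e^{-N\pi}\big]=\int_0^\infty Ne^{-Nt}\,\PP[0<\pi\le t]\,dt\le2(1+\Gamma)(A/N)^{2/k}.
\]
Each neuron accounts for at most one index. The expected number of indices is therefore at most $N+2(1+\Gamma)p\,(A/N)^{2/k}$. Taking $N=\lceil p^{k/(k+2)}\rceil$ completes the proof.
\end{proof}

\end{document}
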